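# Predictability of Timed Systems with an Unknown Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** F. Cassez and A. Grastien proved that predictability is PSPACE-complete for timed automata. They expected the problem to become undecidable when the sampling period of the predictor is unknown. We prove that: 1) the existence of a suitable rational period, in $(0,\infty)$ or in any given interval, is PSPACE-complete; 2) the same holds if every fault must be announced at a sampling instant at least $\Delta$ time units in advance, and the largest such period, when there is one, is computable; 3) with constants in binary, these problems and the original one are already PSPACE-hard for one clock and one observable event; 4) if the predictor only sees the events interleaved with the ticks of an exactly periodic clock, the existence of a period is still PSPACE-complete, but the existence of a period greater than $1$ is undecidable.

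## 1 Introduction

A predictor watches the observable events of a system and announces a fault $f$ before it happens. For systems given by timed automata (TA), F. Cassez and A. Grastien [8] showed that the existence of a predictor that anticipates $f$ by $\Delta$ time units is PSPACE-complete. Such a predictor may issue its verdict at any real instant. They therefore also considered predictors that run once every $\alpha$ time units, and solved the problem for a given $\alpha$. They left open whether the existence of $\alpha$ can be decided, and judged undecidability very likely [8, Sect. 5.4].

This paper extends their PSPACE-completeness theorem to the case where $\alpha$ is unknown.

*The Unknown Period Problem.* Consider a system that may emit a warning at any integer time $t$ not divisible by $6$, and then fails at time $t+3$. To announce the fault $2$ time units in advance, the predictor must run in each window $(t,t+1]$. The period $1.2$ achieves this. The shorter period $1.15$ does not, because it jumps from $6.9$ to $8.05$. Suitable periods thus do not form an interval, and binary search cannot find them. We will also see that the best period, and for the definition of [8] every suitable period, may need exponentially many bits. So a polynomial-space algorithm cannot guess the period either.

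*Related Work.* Predictability of discrete event systems is due to S. Genc and S. Lafortune [15]. The algorithm of [8] uses a twin plant, as S. Tripakis [20] did for timed diagnosis. Observers that are deterministic TA with bounded resources are studied in [6,12].

The expectation in [8] was based on the undecidability result of F. Cassez, T. Henzinger and J.-F. Raskin [9] for control with an unknown sampling rate. P. Abdulla, P. Krčál and W. Yi [1] decide whether some sampling rate preserves the untimed language of a TA. There the system itself is sampled, whereas here it runs in dense time.

K. Altisen, F. Cassez and S. Tripakis [2] studied diagnosers that use a digital clock, itself modelled by a TA. They solved the case of a given clock and gave a sufficient condition for an unknown one. Observers of fixed finite precision also appear in work on opacity [5,13].

The durations of the runs of a TA are known to form an ultimately periodic set [7,19], and we use a polynomial-space form of this fact. Our lower bound rests on a theorem of J. Fearnley and M. Jurdziński [14]. We know of no earlier solution to the problem left open in [8].

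*Our Contribution.* The main result (Theorem 2) is that deciding whether a given interval $J$ contains a suitable rational period is PSPACE-complete. The theorem of [8] concerns the case $J=\{1/2\}$, and their open problem is the case $J=(0,\infty)$. The result holds both for the definition of [8] and for a stricter one, which does not let a fault slip between two samples. Hardness needs only one clock and one observable event (Theorem 1), although reachability for one-clock TA is in NLOGSPACE [17].

We then show that undecidability does arise when the predictor cannot read time stamps. We assume exact ticks at $0,\alpha,2\alpha,\dots$, and that an event simultaneous with a tick is seen after it. The problem is then PSPACE-complete for $J=(0,\infty)$ (Theorem 3) and undecidable for $J=(1,\infty)$ (Theorem 4).

*Organization of the Paper.* Section 2 fixes notation. Section 3 defines the problems, characterizes suitable periods and proves the lower bound. Section 4 proves the main theorem, and Section 5 treats digital predictors. Two lemmas are proved in the Appendix.

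## 2 Preliminaries

### 2.1 Timed Words

A finite *timed word* $u$ consists of a duration $\mathit{Dur}(u)$ and a sequence $(a_1,t_1)\cdots(a_n,t_n)$ of events with time stamps $0\le t_1\le\dots\le t_n\le \mathit{Dur}(u)$. For $t\le\mathit{Dur}(u)$, the word $u|_t$ has duration $t$ and keeps the events with $t_i<t$.

A *period* is a rational $\alpha>0$, and its *ticks* are the elements of $\alpha\mathbb N$, including $0$. We write $u\sim_\alpha v$ if $u$ and $v$ have the same duration and the same sequence of pairs $(a_i,\lfloor t_i/\alpha\rfloor)$. This implies $u|_t\sim_\alpha v|_t$ for every tick $t\le\mathit{Dur}(u)$.

### 2.2 Timed Automata

We use the model of [8]. An edge is labelled $(g,a,r)$, where $g$ is a conjunction of constraints $x\bowtie c$ with $c\in\mathbb N$, $a$ is an event or the silent action $\varepsilon$, and $r$ is the set of clocks to reset. Invariants are conjunctions of upper bounds. All numbers are written in binary.

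The *observation* of a run is its timed word projected on the set $\Sigma_o$ of observable events. As in [8], invariants bound the time spent in each location, and every infinite run has infinitely many observable events. The behaviour after $f$ is irrelevant; in our constructions $f$ leads to a sink with an observable loop.

A run is *non-faulty* if it contains no $f$. A state is *live* if an infinite non-faulty run starts from it. Among the observations of finite non-faulty runs from the initial state, we distinguish:

- $\mathcal N$, those of runs that end in a live state;
- $\mathcal F$, those of runs that end in a state where $f$ is enabled.

The set $\mathcal N$ is closed under $u\mapsto u|_t$. Let $\kappa(A)=\inf\{\mathit{Dur}(u):u\in\mathcal F\}$. As in [8], the anticipation $\Delta\in\mathbb N$ always satisfies $\Delta\le\kappa(A)$.

We use the standard facts on the region graph [3]. It is the quotient of the state space by a time-abstract bisimulation, it has exponential size, and reachability and the existence of an infinite path in it are decidable in polynomial space. Multiplying $\Delta$ and all constants of $A$ by a positive integer only changes the time unit; we call this *scaling*.

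### 2.3 Time Warps

A *warp* is an increasing bijection $h$ of $\mathbb R_{\ge0}$ with $h(t+1)=h(t)+1$. Warps are the timed automorphisms of [11] that fix $0$. A warp can send finitely many fractional parts in $(0,1)$ to any others that are in the same order.

For $c\in\mathbb N$ we have $t-s\bowtie c$ iff $h(t)-h(s)\bowtie c$. So applying $h$ to all instants of a finite or infinite run gives a run, with the same guards satisfied at corresponding instants. Hence $\mathcal N$ and $\mathcal F$ are invariant under warps.

## 3 Sampling Problems

### 3.1 Sampled, Timely and Digital Predictors

**Definition 1 ([8]).** A finite non-faulty run is *$\Delta$-prefaulty* if it has a non-faulty extension, lasting at most $\Delta$, to a state where $f$ is enabled. A *$\Delta$-predictor* maps the observations of $\Delta$-prefaulty runs to $1$ and the words of $\mathcal N$ to $0$. An *$(\alpha,\Delta)$-predictor* has to do so only for words whose duration is in $\alpha\mathbb N$. The TA is *$\Delta$-predictable* if it has a $\Delta$-predictor, and *predictable* if it has one for some $\Delta$.

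An $(\alpha,\Delta)$-predictor may stay silent about a fault if no tick falls in the $\Delta$ time units before it. We therefore also study a stricter notion.

**Definition 2.** A *timely $(\alpha,\Delta)$-predictor* is a map $P$ from the words over $\Sigma_o$ with duration in $\alpha\mathbb N$ to $\{0,1\}$ such that:

- $P(v)=0$ whenever $v\in\mathcal N$;
- for each $u\in\mathcal F$ there is a tick $t\le\mathit{Dur}(u)-\Delta$ with $P(u|_t)=1$.

It is *digital* if moreover $u\sim_\alpha v$ implies $P(u)=P(v)$.

Let $\mathit{Samp}(A,\Delta)$, $\mathit{Tim}(A,\Delta)$ and $\mathit{Dig}(A,\Delta)$ be the sets of periods for which there is an $(\alpha,\Delta)$-predictor, a timely one and a digital one, respectively. We omit $A$ and $\Delta$ when they are clear.

**Problems 1, 2 and 3 (Sampled, Timely and Digital Predictability).**
INPUT: A TA $A$, a natural number $\Delta\le\kappa(A)$, and an interval $J\subseteq(0,\infty)$ with endpoints in $\mathbb Q\cup\{\infty\}$.
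PROBLEM: Does $J$ meet $\mathit{Samp}$ (Problem 1), $\mathit{Tim}$ (Problem 2), $\mathit{Dig}$ (Problem 3)?

The open problem of [8] asks whether $\mathit{Samp}(A,\Delta)\neq\varnothing$ for some $\Delta$. As $\mathit{Samp}(A,\Delta)\subseteq\mathit{Samp}(A,0)$, it is Problem 1 with $\Delta=0$ and $J=(0,\infty)$.

### 3.2 Necessary and Sufficient Conditions

The following relation says that a fault at time $T$ can still be hidden at time $t$:
$$R=\{(t,T): \text{some } u\in\mathcal F \text{ has } t\le T=\mathit{Dur}(u) \text{ and } u|_t\in\mathcal N\}.$$
It has three properties.

- **(R1)** If $(t,T)\in R$ and $0\le t'\le t$, then $(t',T)\in R$.
- **(R2)** $R$ is invariant under warps.
- **(R3)** $(t,T)\in R$ iff there are two non-faulty runs of duration $t$ with the same observation, such that the first has a non-faulty extension enabling $f$ at time $T$ and the second ends in a live state.

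The first two follow from Section 2. For (R3), cut the run of $u$ at time $t$, before any transition taken at that time; its observation is $u|_t$. Conversely, let $v$ be the common observation of the two runs and $u$ that of the extended run. Then $u|_t=v|_t\in\mathcal N$.

**Lemma 1.** *Let $\alpha$ be a period.*

1. *$\alpha\notin\mathit{Samp}$ iff some $(t,T)\in R$ has $t\in\alpha\mathbb N$ and $T\le t+\Delta$.*
2. *$\alpha\notin\mathit{Tim}$ iff some $(t,T)\in R$ has $t\in\alpha\mathbb N$ and $T<t+\Delta+\alpha$.*
3. *$\alpha\notin\mathit{Dig}$ iff there are $u\in\mathcal F$, $v\in\mathcal N$ and $t\in\alpha\mathbb N$ with $t\le\mathit{Dur}(u)<t+\Delta+\alpha$ and $u|_t\sim_\alpha v$.*

*Proof.* An $(\alpha,\Delta)$-predictor exists iff no word is required to have both values. With (R3) this gives item 1.

Let $\sim$ be equality for item 2 and $\sim_\alpha$ for item 3. Let $P$ be $0$ exactly on the words that are $\sim$-equivalent to a word of $\mathcal N$. Every predictor of the required kind is pointwise at most $P$, so one exists iff $P$ is one. The words where $P$ is $0$ are closed under cutting at an earlier tick.

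For $u\in\mathcal F$, let $t^*$ be the last tick not exceeding $\mathit{Dur}(u)-\Delta$; it exists since $\Delta\le\kappa(A)$. Then $P$ fails on $u$ iff $P(u|_t)=0$ for some tick $t$ with $t^*\le t\le\mathit{Dur}(u)$. Finally, $t^*\le t$ is equivalent to $\mathit{Dur}(u)<t+\Delta+\alpha$. ∎

In particular, $\mathit{Dig}\subseteq\mathit{Tim}\subseteq\mathit{Samp}$.

**Proposition 1.**

1. *$A$ is $\Delta$-predictable iff $1/2\in\mathit{Samp}$.*
2. *If $\mathit{Dig}\ne\varnothing$, then $1\in\mathit{Dig}$.*
3. *If $\mathit{Tim}\ne\varnothing$, then $1$ and $1/2$ belong to $\mathit{Tim}$.*

*Proof.* 1. By (R3), $A$ is not $\Delta$-predictable iff some $(t,T)\in R$ has $T\le t+\Delta$. A warp moves $t$ into $\frac12\mathbb N$ and preserves this inequality.

2\. Suppose $1\notin\mathit{Dig}$. Take $u$, $v$ and an integer tick $n$ as in Lemma 1(3), and let $\alpha$ be any period. Choose $\delta\in(0,1)$ so that none of the intervals $(k,k+\delta]$, for $k=0,\dots,n$, meets $\alpha\mathbb N$. Warp $u$ and $v$ so that their time stamps and $\mathit{Dur}(u)$ have fractional parts below $\delta$.

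Corresponding events of $u|_n$ and $v$ now lie in the same interval $[k,k+\delta)$, so $u|_n\sim_\alpha v$. Let $t$ be the last multiple of $\alpha$ not exceeding $n$. Then $u|_t\sim_\alpha v|_t\in\mathcal N$ and
$$t\le\mathit{Dur}(u)<n+\Delta+\delta<t+\Delta+\alpha .$$
Hence $\alpha\notin\mathit{Dig}$.

3\. The same argument with $v=u|_n$ gives $1\in\mathit{Tim}$. Extending the predictor by $0$ at the new ticks gives $1/2\in\mathit{Tim}$. ∎

### 3.3 PSPACE-Hardness with One Clock

A *bounded one-counter automaton* has a bound $B\ge1$ and edges $(q,p,q')$ with integer weights $p\in[-B,B]$. It is PSPACE-complete to decide whether some path from $q_0$ to $q_F$ has all its partial sums in $[0,B]$ [14]. (The guards and the target value of [14] are simulated by additions and subtractions.) In [16], such a counter is encoded as the difference of two clocks. We put the two clocks in different copies of the twin plant, so the system needs only one.

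**Theorem 1.** *For TA with one clock and one observable event, predictability and $0$-predictability are PSPACE-hard. So are Problems 1, 2 and 3 with $\Delta=0$, both for $J=(0,\infty)$ and for $J=\{1\}$.*

*Proof.* Let $H=2B+1$. The TA $A$ has the clock $x$, the observable event $a$, and three parts.

- *Start.* The initial location has invariant $x\le2$, a loop $(x=1,a,\{x\})$, and edges $(x=2,a,\{x\})$ to $n_0$ and to $q_0$.
- *Normal branch.* Locations $n_0,n_1$ have invariant $x\le B$, and $n_2$ has invariant $x\le H+1$. The edges are $(x=B,a,\{x\})$ from $n_0$ to $n_1$, $(\mathrm{true},a,\varnothing)$ from $n_1$ to $n_0$, $(\mathrm{true},\varepsilon,\{x\})$ from $n_0$ to $n_2$, and a loop $(x=H+1,a,\{x\})$ on $n_2$.
- *Counter branch.* Each state $q$ and each edge $\tau=(q,p,q')$ is a location with invariant $x\le2B$. There are edges $(\mathrm{true},a,\varnothing)$ from $q$ to $\tau$ and $(x=B+p,a,\{x\})$ from $\tau$ to $q'$. An edge $(x=0,\varepsilon,\varnothing)$ leads from $q_F$ to END. The location END has invariant $x\le H$ and the single edge $(x=H,f,\{x\})$.

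The start emits $a$ at times $1,2,\dots,t_0-2$ and $t_0$, for an arbitrary integer $t_0\ge2$. Number the later events from $1$. In the normal branch, event $2i-1$ occurs at $t_0+iB$, and event $2i$ anywhere in $[t_0+iB,\ t_0+(i+1)B]$. In the counter branch, event $2i$ occurs at $t_0+iB+c_i$, where $c_i$ is the $i$-th partial sum of the chosen path. The odd events occur anywhere in between.

Suppose a path to $q_F$ has all $c_i\in[0,B]$. For every $t_0$, both branches can produce the same events followed by a silence of length $H$. Thus $(T,T)\in R$ for all large integers $T$. Every period has a tick among them, so $\mathit{Samp}(A,0)=\varnothing$ and $A$ is not predictable.

Suppose there is no such path, and let $u\in\mathcal F$. Its duration $T$ is an integer, its last event is at $T-H$, and $u|_T=u$. Assume $u\sim_1v$ with $v\in\mathcal N$. Then $v$ ends with a silence longer than $2B$. As END has no live state, the run witnessing $v\in\mathcal N$ ends in $n_2$.

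The integer parts of the time stamps determine $t_0$, so both runs have the same $t_0$. Comparing their events $2i$ gives $c_i\in[0,B]$ for all $i$, a contradiction. By Lemma 1(3), $1\in\mathit{Dig}(A,0)$. By Proposition 1, $A$ is also $0$-predictable.

The theorem follows because PSPACE is closed under complement. ∎

## 4 Unknown Periods for Sampled and Timely Predictors

**Theorem 2.** *Problems 1 and 2 are PSPACE-complete.*

In this section a period is *good* if it belongs to $\mathit{Samp}$ or to $\mathit{Tim}$, according to the problem considered.

### 4.1 Forbidden Instants

A *presentation* of $S\subseteq\mathbb N$ is a bound $K\ge1$ and a set $\Gamma_S\subseteq\{0,\dots,K\}^2$ such that
$$S=\bigcup_{(b,d)\in\Gamma_S}(b+d\mathbb N).$$
We allow $d=0$. The set $S$ is finite iff all pairs have $d=0$, and then $S\subseteq[0,K]$. For $\theta\in\{0,\frac12\}$, $g\in\frac12\mathbb N$ and ${\prec}\in\{<,\le\}$, let
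$$S(\theta,\prec g)=\{n\in\mathbb N:\exists T,\ (n+\theta,T)\in R\text{ and }T\prec n+\theta+g\}.$$

**Lemma 2.** *$S(\theta,\prec g)$ has a presentation in which $K$ is computable in polynomial time and membership in $\Gamma_S$ is decidable in polynomial space, both in the size of $A$ and $g$.*

The proof is in Appendix A. For an integer $p\ge1$,
$$p\mathbb N\text{ meets }b+d\mathbb N\iff\gcd(p,d)\text{ divides }b.\tag{1}$$
A given period can therefore be tested in polynomial space. We scale it to an integer $\alpha$ and, following Lemma 1, apply (1) to $S(0,\le\Delta)$ or to $S(0,<\Delta+\alpha)$.

Now fix $m\in\mathbb N$, let $c=\Delta+m$, and define three sets of integers:

| | $C$ | $U$ | $O$ |
|---|---|---|---|
| Problem 1 | $S(0,\le\Delta)$ | $S(\frac12,\le\Delta)$ | $\varnothing$ |
| Problem 2 | $S(0,<c+1)$ | $S(\frac12,<c+\frac12)$ | $1+S(\frac12,<c+1)$ |

Let $K$ be a common bound for their presentations.

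**Lemma 3.** *A period $\alpha=m+\eta$ with $0<\eta<1$ is good iff the following hold:*

- **(C)** *no tick belongs to $C$;*
- **(U)** *no tick belongs to $(n,n+1)$ for $n\in U$;*
- **(O)** *no tick belongs to $(n-\eta,n)$ for $n\in O$.*

The proof is in Appendix B.

### 4.2 Avoiding Arithmetic Progressions

Call $C$ *avoidable* if no $(b,d)\in\Gamma_C$ has $d\mid b$. Here $0$ divides only $0$.

**Lemma 4.** *If some period satisfies (C), then $C$ is avoidable. If $C$ is avoidable, then the periods satisfying (C) are dense in $(0,\infty)$ and include an integer.*

*Proof.* The integer ticks of a reduced fraction $p/q$ are the multiples of $p$. The first claim then follows from (1).

Let $C$ be avoidable and let $(K+1)!$ divide $p$. For a pair with $d\ge1$, $\gcd(p,d)=d$ does not divide $b$. For a pair with $d=0$, we have $0<b<p$. So every reduced fraction with numerator $p$ satisfies (C). Taking $q=1$ gives an integer, and taking large primes $q$ gives density. ∎

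**Lemma 5.** *Let $d\ge1$ be an integer and $\beta>0$ a rational with reduced denominator $q>d$. For every real $y$ there is $k\in\mathbb N$ with $y+k\beta\in(0,1)+d\mathbb N$.*

*Proof.* In $\mathbb R/d\mathbb Z$, the element $\beta$ has finite order at least $q$. The sequence $y+k\beta$ thus cycles through equally spaced points at distance at most $d/q<1$. It enters the arc $(0,1)$ infinitely often, and as a real sequence it is eventually positive. ∎

If $U$ is infinite, it contains some $b+d\mathbb N$ with $1\le d\le K$. Lemma 5 with $y=-b$ then shows that every period satisfying (U) has denominator at most $K$.

Condition (O) gives no such bound, because its intervals shrink as $\alpha$ approaches $m$. A change of variable gives them a fixed length. For $m=1$, it is the classical passage to the complementary Beatty sequence, $1/\alpha+1/\gamma=1$.

Let $m\ge1$. A rational $\gamma>0$ is *admissible* if there are no $i,n\in\mathbb N$ with $i\equiv n\pmod m$ and
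$$(n\in C\text{ and }i\gamma=n)\quad\text{or}\quad(n\in O\text{ and }n<i\gamma<n+m).\tag{2}$$

**Lemma 6.** *Let $m\ge1$.*

1. *A period $\alpha=m+\eta$, $0<\eta<1$, satisfies (C) and (O) iff $\gamma=1+m/\eta$ is admissible.*
2. *If $\gamma$ is admissible, so is $s\gamma$ for every positive integer $s\equiv1\pmod m$.*
3. *If $O$ is infinite, every admissible $\gamma$ has reduced denominator at most $K$.*

*Proof.* 1. Let $i=n-km$. Then $k\alpha=n$ and $i\gamma=n$ are both equivalent to $i/\eta=k$. Likewise,
$$n-\eta<k\alpha<n\iff k<i/\eta<k+1\iff n<i\gamma<n+m .$$
When one of these conditions holds for integers $k$ and $i$, we have $k\ge0$ iff $i\ge0$. So violations of (C) or (O) correspond exactly to solutions of (2).

2\. If $(i,n)$ solves (2) for $s\gamma$, then $(si,n)$ solves it for $\gamma$, and $si\equiv n\pmod m$.

3\. Let $b+d\mathbb N\subseteq O$ with $1\le d\le K$, and suppose the denominator of $\gamma$ exceeds $K$. Lemma 5 gives $k,\nu\in\mathbb N$ with
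$$\nu d<(b\gamma-b)/m+k\gamma<\nu d+1.$$
Then $i=b+mk$ and $n=b+m\nu d$ are congruent modulo $m$ and solve (2). ∎

The numerator of $\gamma$ may still have exponentially many bits. The next lemma shows that only a short part of it has to be searched.

**Lemma 7.** *If $m\ge1$ and $O$ is infinite, the existence of an admissible $\gamma$ is decidable in polynomial space.*

*Proof.* Fix $j$ with $1\le j\le K$, and consider $\gamma=p/j$ for integers $p\ge1$. Let $I_C=\{0\}$ and $I_O=\{1,\dots,jm-1\}$. For $X\in\{C,O\}$, a pair $(b,d)\in\Gamma_X$ with $d\ge1$ *blocks* $p$ if some integers $i,\nu$ satisfy
$$i\equiv b+\nu d\pmod m\quad\text{and}\quad ip-j(b+\nu d)\in I_X.\tag{3}$$
Adding $(jmd,\ mp)$ to $(i,\nu)$ preserves (3), so we may take $i,\nu\ge0$. Thus $(b,d)$ blocks $p$ iff the $X$-part of (2) has a solution with $n\in b+d\mathbb N$.

Changing $\nu$ by $m$ preserves the congruence in (3) and changes $ip-j(b+\nu d)$ by $jmd$. We may therefore read the second condition modulo $jmd$, and then restrict to $0\le i<jmd$ and $0\le\nu<m$. So blocking depends only on $p\bmod jmd$, and can be tested from this residue in polynomial space. All these moduli divide
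$$\Lambda=\mathrm{lcm}(1,\dots,mK^2).$$

We claim that an admissible $\gamma$ exists iff $0\notin C$ and, for some $j\le K$, some $p$ is unblocked. Necessity follows from Lemma 6(3) and from (2) with $i=n=0$. For sufficiency, add a multiple of $\Lambda$ to $p$ so that $p/j>K+m$. A pair $(b,0)$ can then yield a solution of (2) only with $i=0$, which requires $0\in C$.

It remains to search for an unblocked $p$. Write $\Lambda=WZ$, where all prime factors of $W$ divide $m$ and $Z$ is coprime to $m$. Since $m$ has at most $\log_2m$ prime factors,
$$W\le(mK^2)^{\log_2m},$$
so $W$ has polynomially many bits.

Choose a positive multiple $s$ of $Z$ with $s\equiv1\pmod m$. If $p$ is unblocked, so is $sp$, as in Lemma 6(2). Moreover $sp\equiv p_0Z\pmod\Lambda$ for some $1\le p_0\le W$. It therefore suffices to test the numbers $p_0Z$.

The algorithm enumerates $j$, $p_0$ and the pairs $(b,d)$, and never stores $Z$. To obtain $Z\bmod jmd$, it runs through the primes up to $mK^2$ that do not divide $m$. It multiplies, modulo $jmd$, their largest powers not exceeding $mK^2$. ∎

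### 4.3 Checking an Interval of Periods

**Lemma 8.** *Whether $(m,m+1)$ contains a good period is decidable in space polynomial in the size of $A$, $\Delta$ and $m$.*

*Proof.* First let $m=0$. For Problem 2, test $1/2$, by Proposition 1. For Problem 1, a period below $1$ has a tick in every open unit interval. By Lemmas 3 and 4, the answer is yes iff $U=\varnothing$ and $C$ is avoidable.

Now let $m\ge1$. Cut $(m,m+1)$ at all fractions of denominator at most $K+1$, and call the open pieces *cells*. The first cell is $(m,m+\frac1{K+1})$.

If $U$ is finite, (U) involves only ticks $k\alpha$ with $k\le K$, so its truth value is constant on each cell. The same holds for (O) if $O$ is finite, because $n-\eta<k\alpha$ means $n+m<(k+1)\alpha$. Each cell contains the mediant of its endpoints, whose denominator is at most $2K+2$. These truth values can thus be computed in polynomial space.

Let $\gamma_0=1+m(K+1)$. A period lies in the first cell iff $\gamma=1+m/\eta$ exceeds $\gamma_0$. We claim that $(m,m+1)$ contains a good period iff one of the following holds:

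- **(a)** it contains a good period of denominator at most $K\gamma_0$;
- **(b)** $U$ and $O$ are finite, $C$ is avoidable, and some cell satisfies (U) and (O);
- **(c)** $U$ is finite, $O$ is infinite, the first cell satisfies (U), and an admissible $\gamma$ exists.

*If.* In case (b), Lemma 4 provides a period in the cell that also satisfies (C). In case (c), Lemma 6(2) provides an admissible $\gamma>\gamma_0$. The corresponding period lies in the first cell and is good by Lemmas 6(1) and 3.

*Only if.* Let $\alpha$ be good. If $U$ is infinite, its denominator is at most $K$ and (a) holds. If $U$ and $O$ are finite, then $\alpha$ is either a cut point, giving (a), or lies in a cell, giving (b).

In the remaining case, Lemma 6 shows that $\gamma=p/j$ is admissible, with $j\le K$. If $\gamma>\gamma_0$, then (c) holds. Otherwise $p\le K\gamma_0$ and $\alpha=mp/(p-j)$, so (a) holds.

All three conditions can be checked in polynomial space, the last one by Lemma 7. ∎

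*Proof of Theorem 2.* Hardness is Theorem 1. For the upper bound, scale so that the finite endpoints of $J$ are integers. A bounded $J$ is then a union of integers and open unit intervals. We test them one at a time, using (1) and Lemma 8.

Let $J$ be unbounded. The set $\mathit{Samp}$ is closed under positive integer multiples, so it meets $J$ iff it contains an integer. By Lemmas 1 and 4, this holds iff $S(0,\le\Delta)$ is avoidable.

For $\mathit{Tim}$, every period is good if $\mathcal N$ or $\mathcal F$ is empty, and this is testable in polynomial space. Otherwise $(0,\mathit{Dur}(u))\in R$ for all $u\in\mathcal F$, so every good period is at most $\mathit{Dur}(u)$. A shortest path in the region graph gives such a $u$ whose duration is at most the number of regions times the largest constant. We truncate $J$ at this exponential bound. ∎

**Corollary 1.** *If $\mathcal N$, $\mathcal F$ and $\mathit{Tim}$ are nonempty, then $\mathit{Tim}$ has a largest element, and it is computable.*

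*Proof.* The supremum $\sigma$ of $\mathit{Tim}$ is finite and at least $1$. Suppose it lies in some $(m,m+1)$. If $U$ or $O$ is infinite, the bounds on the denominators of $\alpha$ and $\gamma$ leave finitely many good periods near $\sigma$. Otherwise the good periods are dense in every cell they meet, so $\sigma$ is a cut point. In all cases $\sigma$ is rational.

If $\sigma$ were not good, some $(k\sigma,T)\in R$ would have $T<(k+1)\sigma+\Delta$. By (R1), the same would hold for all slightly smaller periods, contradicting the choice of $\sigma$. To compute $\sigma$, enumerate the periods $\alpha$ until $\alpha$ is good and $(\alpha,\infty)$ contains no good period. ∎

### 4.4 An Example with Long Periods

Let $\Lambda_n=\mathrm{lcm}(1,\dots,2^n)$, a number with exponentially many bits. The TA $A_n$ emits an observable beat at every positive integer time, and may do only this forever. It may also silently guess $d\in[2,2^n]$ and count time modulo $d$, storing the bits of both numbers in $O(n)$ clocks. At any integer time $t$ with $d\nmid t$, it may emit a warning, and $f$ is then forced at time $t+3$.

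The size of $A_n$ is polynomial in $n$, and
$$R=\{(t',t+3): t\in\mathbb N,\ \Lambda_n\nmid t,\ 0\le t'\le t\}.$$
By Lemma 1, $\mathit{Samp}(A_n,3)$ consists of the reduced fractions whose numerator is a multiple of $\Lambda_n$.

Also, $\alpha\in\mathit{Tim}(A_n,2)$ iff each $(t,t+1]$ with $\Lambda_n\nmid t$ contains a tick. This requires $\Lambda_n-1$ positive ticks by time $\Lambda_n$, so $\alpha\le\Lambda_n/(\Lambda_n-1)$. That period is good: its $k$-th tick lies in $(k,k+1]$ for $1\le k<\Lambda_n$, and the pattern repeats. The largest timely period is thus exactly $\Lambda_n/(\Lambda_n-1)$.

## 5 Unknown Periods for Digital Predictors

### 5.1 Existence of a Period

**Theorem 3.** *Problem 3 is PSPACE-complete for $J=(0,\infty)$, and also for singletons $J$. If $\alpha\in\mathit{Dig}$, some digital $(\alpha,\Delta)$-predictor is a deterministic finite automaton reading events and ticks.*

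*Proof.* By Theorem 1 and Proposition 1(2), it suffices to test a given period. We adapt the product with a digital clock from [2].

Scale $\alpha$ to an integer and delete the $f$-edges. Add a clock $z$ with invariant $z\le\alpha$ and loops $(z=\alpha,\mathit{tick},\{z\})$, and guard all other edges by $z<\alpha$. View the region graph as a finite automaton over $\Sigma_o\cup\{\mathit{tick}\}$. The label of a path that is empty or ends with a tick encodes the $\sim_\alpha$-class of the observation cut at that tick.

Let $G_1$ accept such a path if, from its last region, $A$ can enable $f$ without a previous fault in less than $\Delta+\alpha$ time units. Let $G_2$ accept it if its last region is live. Both conditions are decidable in polynomial space (see Appendix A).

By Lemma 1(3), $\alpha\in\mathit{Dig}$ iff $G_1$ and $G_2$ accept no common word. This is checked on the fly in polynomial space. Determinizing and complementing $G_2$ gives the predictor. ∎

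### 5.2 Undecidability of Slow Sampling

Theorem 2 and Corollary 1 do not extend to digital predictors.

**Theorem 4.** *Problem 3 is undecidable for $\Delta=0$, $J=(1,\infty)$ and TA with six clocks. The largest element of $\mathit{Dig}(A,0)$ is not computable, even under the promise that it exists.*

Take a deterministic two-counter machine started with zero counters, and add a third counter that is incremented at every step. The resulting machine $M$ has bounded counters iff it halts, which is undecidable [18]. We build a TA $A_M$ with observable events $\mathit{open},\mathit{close},\mathit{beat},\mathit{end}$ and clocks $z,x_1,x_2,x_3,y,w$. At time $0$ it silently chooses one of two branches.

The *normal branch* has locations $\ell$ and $\ell'$, with invariants $w\le3$ and $w\le0$. It starts in $\ell$, moves to $\ell'$ on $\mathit{open}$ and returns on $\mathit{close}$. Both locations have a $\mathit{beat}$ loop, and $\ell$ has an $\mathit{end}$ loop. All these edges are unguarded and reset $w$. All states of this branch are live.

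The *tester*, defined below, emits $\mathit{beat}$ at every positive integer time. It also emits successive *blocks*. A block is an $\mathit{open}$ at some time $s$ and a $\mathit{close}$ at a time $s'\le s+2$, with only beats between them. Outside a block the tester may emit $\mathit{end}$. It then emits only beats, and $f$ is forced exactly $2$ time units later. There is no other way to reach $f$.

A block is *quiet* if $(s,s']$ contains no tick. A run of the tester is *successful* if it emits $\mathit{end}$ and all its blocks are quiet.

**Lemma 9.** *If the tester has a successful run, then $\alpha\notin\mathit{Dig}(A_M,0)$. The converse holds for $\alpha\le2$.*

*Proof.* Extend a successful run to one with observation $u\in\mathcal F$. Delay all events of each block to the time of its $\mathit{close}$. This gives a word $v\sim_\alpha u$. Silences last at most $1$ in $u$, hence at most $3$ in $v$. So the normal branch produces $v$, and a digital predictor must output $0$ on $u|_t$ at every tick $t$.

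Conversely, let $\alpha\le2$ and take $u,v,t$ from Lemma 1(3). The event $\mathit{end}$ of $u$ occurs at $\mathit{Dur}(u)-2<t$, so $v$ contains it too. The tester has no live state after $\mathit{end}$, so $v$ comes from the normal branch. There, each $\mathit{open}$ is simultaneous with its $\mathit{close}$. As $u|_t\sim_\alpha v$, all blocks of $u$ are quiet. ∎

*Proof of Theorem 4.* We encode counters by clocks that wrap around, as is usual for parametric TA [4,9]. The difficulty is that the tester cannot see the ticks; it can only bet that a block is quiet.

In the tester, each clock $x\ne w$ has the invariant $x\le1$ and a loop that resets it when $x=1$. This loop is labelled $\mathit{beat}$ for $z$ and is silent otherwise. The *phase* $\varphi(x)\in[0,1)$ is the fractional part of the time of the last reset of $x$. The guard $x=0$ can be met exactly at the times congruent to $\varphi(x)$ modulo $1$. All phases are initially $0$, and $\varphi(z)$ stays $0$. The clock $w$ measures blocks and delays.

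At time $0$ the tester chooses one of three options.

*Option 1.* Emit one block, from a time $s$ to an integer time $n$ with $1<n-s\le2$, and then $\mathit{end}$. For $\alpha>1$, this can succeed iff $\alpha$ is not of the form $1+1/N$ with $N$ a positive integer:

- If $\alpha>2$, take $s=0$ and $n=2$.
- If $\alpha=1+\eta<2$ and $1/\eta\notin\mathbb N$, let $k=\lceil1/\eta\rceil$. Take $s=(k-1)\alpha\in[k-1,k)$ and $n=k+1<k\alpha$.
- If $\alpha=1+1/N$, all ticks lie in $\frac1N\mathbb Z$. A quiet block would lie between a tick at most $n-1-1/N$ and a next tick at least $n+1/N$. These are more than $\alpha$ apart.

From now on let $\alpha=1+1/N$. A *probe* is a block of length $1$. The integers in $(Nt,Nt+N]$ are $\lfloor Nt\rfloor+1,\dots,\lfloor Nt\rfloor+N$. Hence
$$\text{a probe starting at }t\text{ is quiet}\iff N+1\text{ divides }\lfloor Nt\rfloor.\tag{4}$$

*Option 2.* Emit probes starting at times $0$ and $2$, and then $\mathit{end}$. By (4), this succeeds iff $N=1$. From now on let $N\ge2$.

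*Option 3.* Simulate $M$, with $\mathit{val}(x)=\lfloor N\varphi(x)\rfloor$ as the value of clock $x$.

The gadget $\mathit{Next}(x,x')$ waits arbitrarily long and starts a probe at a time $t$ when $x=0$. After this probe it waits less than one time unit, and starts a second probe at a time $t'$ when $x'=0$. Thus $1\le t'-t<2$. We claim that both probes can be quiet iff
$$\mathit{val}(x')\equiv\mathit{val}(x)+1\pmod N.\tag{5}$$

If both are quiet, then $\lfloor Nt'\rfloor-\lfloor Nt\rfloor$ is a multiple of $N+1$ in $[N,2N]$. It therefore equals $N+1$, and reducing modulo $N$ gives (5).

Conversely, assume (5). Take $t=n+\varphi(x)$ for a large $n\equiv\mathit{val}(x)\pmod{N+1}$. Then $N+1$ divides $\lfloor Nt\rfloor=Nn+\mathit{val}(x)$. By (5), some $t'\equiv\varphi(x')\pmod1$ has $\lfloor Nt'\rfloor=\lfloor Nt\rfloor+N+1$. It satisfies $1<t'-t<1+2/N\le2$, which proves the claim.

The gadget $\mathit{Succ}(x,x')$ is the same, except that the location between the probes has the invariant $z<1$. This excludes integers from $(t+1,t']$, that is, it adds the condition $\varphi(x)\le\varphi(x')$. So its probes can both be quiet iff $\mathit{val}(x')=\mathit{val}(x)+1$.

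Each instruction of $M$ first resets $y$ at an arbitrary time, which guesses $\varphi(y)$. It continues as follows:

- *increment $x_i$:* run $\mathit{Succ}(x_i,y)$, then reset $x_i$ when $y=0$;
- *check that $x_i$ is positive and decrement it:* run $\mathit{Succ}(y,x_i)$, then reset $x_i$ when $y=0$;
- *check that $x_i$ is zero:* run $\mathit{Succ}(z,y)$, then $\mathit{Succ}(x_i,y)$.

In any control state of $M$, the tester may instead run $\mathit{Next}(x_i,z)$ for some $i$ and emit $\mathit{end}$. These probes can be quiet iff $\mathit{val}(x_i)=N-1$.

By induction, a run whose blocks are all quiet follows the computation of $M$. Such a run can be continued until some counter first equals $N-1$. Hence Option 3 can succeed iff a counter of $M$ reaches $N-1$.

The TA $A_M$ satisfies the assumptions of Section 2.2. Indeed, an infinite non-faulty run of the tester either emits infinitely many blocks, or lets time diverge and emits infinitely many beats. Lemma 9 now gives
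$$\mathit{Dig}(A_M,0)\cap(1,\infty)=\{1+1/N: N\ge2\text{ and no counter of }M\text{ reaches }N-1\}.$$
This set is nonempty iff $M$ halts.

Finally, every option emits a block of length at least $1$ before $\mathit{end}$, and no such block is quiet for $\alpha=1$. So $1\in\mathit{Dig}(A_M,0)$ by Lemma 9. This set therefore always has a largest element, which exceeds $1$ iff $M$ halts. ∎

## 6 Conclusion and Future Work

For predictors that read exact time stamps, an unknown sampling period leaves the complexity of predictability unchanged, even when the period must lie in a given interval. For predictors that only count ticks, a lower bound on the period makes the problem undecidable. Two questions remain:

- Theorem 4 uses six clocks. Is Problem 3 decidable for one-clock TA?
- Proposition 1 relies on exact ticks. Is the existence of a digital predictor decidable when the clock has an unknown positive jitter?

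## References

1. P. A. Abdulla, P. Krčál, W. Yi. Sampled semantics of timed automata. *Logical Methods in Computer Science* 6(3), 2010.
2. K. Altisen, F. Cassez, S. Tripakis. Monitoring and fault-diagnosis with digital clocks. *ACSD*, 2006.
3. R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
4. R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. *STOC*, 1993.
5. É. André, S. Dépernet, E. Lefaucheux. Buffered control for opacity in timed automata. arXiv:2606.28170, 2026.
6. P. Bouyer, F. Chevalier, D. D'Souza. Fault diagnosis using timed automata. *FoSSaCS*, 2005.
7. V. Bruyère, E. Dall'Olio, J.-F. Raskin. Durations and parametric model-checking in timed automata. *ACM Transactions on Computational Logic* 9(2), 2008.
8. F. Cassez, A. Grastien. Predictability of event occurrences in timed systems. *FORMATS*, 2013. arXiv:1306.0662.
9. F. Cassez, T. Henzinger, J.-F. Raskin. A comparison of control problems for timed and hybrid systems. *HSCC*, 2002.
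10. M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, 1986.
11. L. Clemente, S. Lasota, R. Piórkowski. Determinisability of one-clock timed automata. *CONCUR*, 2020.
12. L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. *ICALP*, 2020.
13. W. Deng, D. Qiu, J. Yang. New insights into the decidability of opacity in timed automata. arXiv:2504.00625, 2025.
14. J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243, 2015.
15. S. Genc, S. Lafortune. Predictability of event occurrences in partially-observed discrete-event systems. *Automatica* 45(2), 2009.
16. C. Haase, J. Ouaknine, J. Worrell. Relating reachability problems in timed and counter automata. *Fundamenta Informaticae* 143, 2016.
17. F. Laroussinie, N. Markey, P. Schnoebelen. Model checking timed automata with one or two clocks. *CONCUR*, 2004.
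18. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
19. A. Rosenmann. The timestamp of timed automata. arXiv:1412.5669.
20. S. Tripakis. Fault diagnosis for timed automata. *FTRTFT*, 2002.

## A Proof of Lemma 2

The proof combines the twin plant with a simple form of Chrobak's decomposition of unary automata [10].

Take two copies of $A$ without $f$-edges, synchronized on $\Sigma_o$. Add a clock $z$ with invariant $z\le1$ and loops $(z=1,\varepsilon,\{z\})$. Call a state of this product a *target* if:

- $z=\theta$;
- from the first component, $A$ can enable $f$ without a previous fault in time $\prec g$;
- the second component is live.

The second condition is a reachability question with one extra clock, and the third asks for an infinite path. So the targets form a union of regions of granularity $1/2$, recognizable in polynomial space.

Define a one-letter automaton whose states are the regions with $z=0$, starting in the initial region. It has an edge from $r$ to $r'$ if some path from $r$ to $r'$ in the region graph resets $z$ exactly once, in its last step. A state is accepting if it can reach a target without resetting $z$. By (R3), the accepted lengths form the set $S=S(\theta,\prec g)$. Edges and accepting states are decidable in polynomial space, and the usual count of regions gives an exponential bound $s$ on the number of states.

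Let $K=2s^2$. Let $\Gamma_S$ contain $(b,d)\in\{0,\dots,K\}^2$ iff some accepting path of length $b$ visits a state that lies on a closed walk of length $d$. The empty walk counts for $d=0$. Both walks can be guessed step by step with binary counters, so $\Gamma_S$ is decidable in polynomial space by Savitch's theorem. Repeating the closed walk shows that $b+d\mathbb N\subseteq S$.

Conversely, let $n\in S$. If $n<s$, then $(n,0)\in\Gamma_S$. Otherwise an accepting path of length $n$ visits a state $r$ on a closed walk of some length $d$ with $1\le d\le s$. Take a shortest accepting path through $r$ whose length $b$ is congruent to $n$ modulo $d$. Then $b\le n$.

This path never repeats a triple consisting of the current state, the length modulo $d$, and a bit recording whether $r$ has been visited. So $b<2sd\le K$. Hence $(b,d)\in\Gamma_S$ and $n\in b+d\mathbb N$. ∎

## B Proof of Lemma 3

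Call $t$ *forbidden* if some $(t,T)\in R$ has $T\le t+\Delta$ (Problem 1), or $T<t+c+\eta$ (Problem 2). By Lemma 1, $\alpha$ is good iff no tick is forbidden. We show that the forbidden instants form the set
$$C\ \cup\ \bigcup_{n\in U}(n,n+1)\ \cup\ \bigcup_{n\in O}(n-\eta,n).$$

*Problem 1.* An integer is forbidden iff it is in $C$. Warps preserve the inequality $T\le t+\Delta$ and act transitively on $(n,n+1)$. So a point of this interval is forbidden iff $n+\frac12$ is, that is, iff $n\in U$.

*Problem 2.* A forbidden integer belongs to $C$, because $\eta<1$. Conversely, let $(n,T)\in R$ with $T<n+c+1$. A warp makes the fractional part of $T$ smaller than $\eta$, so $n$ is forbidden.

Now let $t\in(n,n+1)$. Using warps between $t$ and $n+\frac12$, we obtain:

- $n\in U$ iff some $(t,T)\in R$ has $T<n+c+1$;
- $n+1\in O$ iff some $(t,T)\in R$ has $T<t+c+1$.

Suppose $n\in U$, and take $T$ from the first item. If $T\le t+c$, then $t$ is forbidden. Otherwise $t+c<T<n+c+1$, and a warp that fixes $t$ moves $T$ below $t+c+\eta$. Again $t$ is forbidden.

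Suppose $n\notin U$, so that every $(t,T)\in R$ has $T\ge n+c+1$. If $t$ is forbidden, it follows that $n+1\in O$ and $t>n+1-\eta$. Conversely, if $n+1\in O$, some $(t,T)\in R$ has $n+c+1\le T<t+c+1$. A warp that fixes $t$ brings $T$ arbitrarily close to $n+c+1$. So $t$ is forbidden whenever $t>n+1-\eta$. ∎
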